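\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\en}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Classical solutions of quadratic Multi-Population Mean Field Games with singular non-local interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Mean Field Game with quadratic Hamiltonian in which $N$ populations on $\R^d$ interact by convolution with signed measures. The initial densities are bounded with finite second moment, and the final costs are bounded and Lipschitz. We assume that the interactions generated by the initial densities are absolutely bounded, and that the negative parts of the kernels give mass $O(r^{d-2})$ to balls of small radius $r$. We prove that every Nash equilibrium of finite energy is then a classical solution with bounded densities, in any dimension and for any time horizon, without monotonicity or smallness. Equilibria exist for all such non-negative kernels, symmetric or not. This includes $|x|^{-\alpha}$ in the whole range $0<\alpha<d$, and Dirac masses. For signed kernels they exist when the attraction is below a threshold. For symmetric attractive kernels that are bounded outside a ball, we find the exact threshold for the existence of minimizers, leaving only the borderline value undecided.
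\end{abstract}

\section{Introduction}

This paper concerns existence and regularity for second-order Mean Field Games (MFG) with quadratic Hamiltonian, when the populations interact through kernels which may be as singular as measures. Given $d,N\ge1$ and $T>0$, the system is, for $i=1,\dots,N$,
\begin{equation}\label{mfg}
\boxed{\left\{\begin{array}{l}
-\partial_tu^i-\frac12\Delta u^i+\frac12|\nabla u^i|^2=\sum_{j=1}^N W^{i,j}*\rho^j_t,\\[3pt]
\partial_t\rho^i-\frac12\Delta\rho^i-\Div(\rho^i\nabla u^i)=0,\\[3pt]
\rho^i(0,\cdot)=\rho^i_0,\qquad u^i(T,\cdot)=g^i,
\end{array}\right.}
\end{equation}
on $(0,T)\times\R^d$. Each $W^{i,j}=W^{i,j}_+-W^{i,j}_-$ is a real Radon measure, not necessarily finite. Its positive part is repulsive and its negative part is attractive. We write $\check W$ for the image of $W$ under $x\mapsto-x$, and we call the kernels \emph{symmetric} if $W^{j,i}=\check W^{i,j}$ for all $i,j$.

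Systems of this kind originate in the work of Lasry and Lions \cite{LL}. For stationary games with several populations see \cite{Cir,CV,MS,KWZ}, and for time-dependent ones see \cite{ABC,DN,GKM}. Our starting point is the paper of De Pascale and Nenna \cite{DN}. They take $W^{i,i}=0$ and $W^{i,j}=V^{i,j}+V^{j,i}$, where the $V^{i,j}$ are non-negative lower semi-continuous functions such that
\begin{equation}\label{A4}
V^{i,j}*\rho\in C_b(\R^d)\quad\text{whenever }\sqrt\rho\in H^1(\R^d).
\end{equation}
They show that the two variational problems below have minimizers, and that these give weak solutions of \eqref{mfg} \cite[Theorems 2.8, 3.2 and 3.4]{DN}.

Write $\langle f,\sigma\rangle=\int f\sigma\dd x$. For an $N$-tuple $\sigma$ of probability densities let
\[
\V(\sigma)=\frac12\sum_{i,j}\langle W^{i,j}*\sigma^j,\sigma^i\rangle .
\]
For symmetric kernels, the \emph{Eulerian} problem is
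\begin{equation}\label{eul}
\boxed{\inf\ \sum_i\Big(\frac12\int_0^T\!\!\int|v^i|^2\dd\rho^i_t\dd t+\langle g^i,\rho^i_T\rangle\Big)+\int_0^T\V(\rho_t)\dd t .}
\end{equation}
Here each $\rho^i$ is a narrowly continuous curve of probability measures starting at $\rho_0^i$, which solves $\partial_t\rho^i-\frac12\Delta\rho^i+\Div(\rho^iv^i)=0$ with finite kinetic energy.

Let $\Omega=C([0,T];\R^d)$, let $\PP_x$ be the Wiener measure started at $x$, with expectation $\E_x$, and put $R^i=\int\PP_x\,\rho_0^i(x)\dd x$. We denote by $P_t$ the marginal at time $t$ of $P\in\mathcal P(\Omega)$, by $\en(\cdot|\cdot)$ the relative entropy, and by $\en(\sigma)=\int\sigma\log\sigma$ the entropy of a density. With
\[
\A^i=\{P\in\mathcal P(\Omega):P_0=\rho^i_0,\ \en(P|R^i)<\infty\},\qquad \A=\A^1\times\dots\times\A^N,
\]
the \emph{Lagrangian} problem is
\begin{equation}\label{lag}
\boxed{\inf_{Q\in\A}J(Q),\qquad J(Q)=\sum_i\Big(\en(Q^i|R^i)+\langle g^i,Q^i_T\rangle\Big)+\int_0^T\V(Q_t)\dd t .}
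\end{equation}

We call $(u^i,\rho^i)_i$ a \emph{regular solution} of \eqref{mfg} if:
\begin{enumerate}
\item[(i)] $u^i,\rho^i\in C^{1,2}((0,T)\times\R^d)$, the functions $|W^{i,j}|*\rho_t^j$ are bounded on $(0,T)\times\R^d$, and the equations hold pointwise;
\item[(ii)] $u^i\in C_b([0,T]\times\R^d)$, $\nabla u^i$ is bounded, $\rho^i\in C([0,T];L^1)$ is a curve of probability densities, and the initial and final conditions hold.
\end{enumerate}
Our hypotheses are the following, for all $i,j$.
\begin{enumerate}
\item[(H1)] $\rho_0^i$ is a bounded probability density with finite second moment.
\item[(H2)] $g^i$ is Lipschitz and $|g^i|\le G$ for some constant $G$.
\item[(H3)] $\sum_k|W^{i,k}|*\rho_0^k\le\kappa$ and $\sum_k|\check W^{k,i}|*\rho_0^k\le\kappa$ a.e., for some constant $\kappa$.
\item[(H4)] $W_-^{i,j}(B_r(x))\le\eta\,r^{d-2}$ for all $x\in\R^d$ and $0<r\le1$, for some constant $\eta$.
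\end{enumerate}

\begin{rmk}
For symmetric kernels the two conditions in (H3) coincide, and they ask only that the coupling be absolutely bounded at time $0$. The argument of \cite{DN} uses this bound on all of $[0,T]$. Under (H1), condition (H3) holds whenever each kernel is a finite measure plus a bounded function. It therefore allows $|x|^{-\alpha}$ for every $0<\alpha<d$, and the local couplings $\sum_ja_{ij}\rho^j$. By contrast, \eqref{A4} forces $\alpha\le2$. Indeed, if $2<\alpha<d$, there is a density with $\sqrt\rho\in H^1$ which is a multiple of $|x|^{\alpha-d}$ near $0$, and its potential is infinite at $0$. Condition (H4) is void for non-negative kernels.
\end{rmk}

Let $p_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$, and let $I(\sigma)=4\|\nabla\sqrt\sigma\|_2^2$ be the Fisher information. We measure the strength of the attraction by
\begin{equation}\label{Lambda}
\Lambda=\inf\Big\{\lambda>0:\ \inf_\sigma\Big(\frac\lambda8\sum_iI(\sigma^i)+\V(\sigma)\Big)>-\infty\Big\},
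\end{equation}
where $\sigma$ ranges over $N$-tuples of probability densities with finite Fisher information. For non-negative kernels $\Lambda=0$. We prove three results.
\begin{itemize}
\item \emph{Regularity} (Theorem \ref{main}). Under (H1)--(H4), every Nash equilibrium of finite energy is a regular solution, and $\rho_t^i$ is comparable to $p_t*\rho_0^i$. For symmetric kernels this applies to every minimizer of \eqref{eul} or \eqref{lag}. For non-negative kernels,
\[
\rho^i_t\le e^{1+8G+4c_d\kappa T}\,p_t*\rho^i_0,\qquad c_d=2e(5d^2)^{d/2}.
\]
\item \emph{Existence} (Theorem \ref{exist}). Under (H1)--(H4), minimizers exist if the kernels are symmetric and $\Lambda<1$. Without symmetry, a regular solution exists if $\Lambda<1/2$.
\item \emph{Optimality} (Theorems \ref{rep} and \ref{att}). Assume (H1), (H2) and symmetry. For non-negative kernels, a regular solution exists if and only if (H3) holds. For non-positive kernels that are bounded outside a ball, the infimum in \eqref{eul} is $-\infty$ if (H4) fails or if $\Lambda>1$.
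\end{itemize}
We do not study uniqueness, the existence of minimizers when $\Lambda=1$, or the existence of other solutions beyond the stated thresholds.

With respect to \cite{DN}, we remove \eqref{A4}, we allow attraction and self-interaction, we cover games without a potential, and we obtain classical solutions. The closest regularity theorem is due to Cardaliaguet, Lasry, Lions and Porretta \cite[Theorem 4.1]{CLLP}. Using the Hopf--Cole transform, they obtain classical solutions on the torus in every dimension, for one population with a monotone local coupling of arbitrary growth. In their setting the cost is large only where the population's own density is large. This fails for non-local couplings, and already for two populations with costs $\rho^2$ and $\rho^1$. Without monotonicity, Cirant and Goffi \cite[Theorem 1.5]{CGo} treat general Hamiltonians and local couplings of growth $\rho^r$. For quadratic Hamiltonians they need $r<2/d$, which includes linear growth only if $d=1$. See \cite{Gof} for a recent account of this theory. For two populations, \cite{ABC} deals with bounded or regularizing costs and \cite{GKM} with solutions near stationary equilibria. Attractive local couplings are studied in \cite{CT,CGh}, and attractive Riesz kernels in the ergodic case in \cite{BC}. The number $\Lambda$ plays the role of the critical mass in \cite{Wei,KWZ}.

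The new ingredient is Proposition \ref{key}. Agents whose cost is at most $K$ travel a distance of order $\sqrt{Kt}$ in time $t$. Averaged at that scale, the field they generate is therefore controlled by (H3). A single agent can perform almost this average, by adding a random shift to her path, at a cost of only $K/4$. As a result no agent needs to pay $K$, once $K$ is large. Averaging over test paths that separate like a power of time is a device of Cardaliaguet \cite{Car} for first-order Hamilton--Jacobi equations. The level-set argument that closes the estimate is in the manner of De Giorgi and Stampacchia.

Section \ref{sec:var} relates the two formulations, introduces the linearized functionals and proves the regularity theorem. Section \ref{sec:ent} constructs minimizers and equilibria. Section \ref{sec:opt} discusses the optimality of the hypotheses. The appendix contains the inequality that controls the attractive part.

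\section{Variational formulation}\label{sec:var}

In this section and the next we assume (H1)--(H4). Unless stated otherwise, $C$ depends only on $d,N,T,\kappa,\eta$ and on the $\rho_0^i$ and $g^i$. We often use the entropy inequality for probability measures $P,R$:
\begin{equation}\label{DV}
\int f\dd P\le\en(P|R)+\log\int e^f\dd R .
\end{equation}
By (H3), for all $s>0$ we have, at every point,
\begin{equation}\label{H3s}
\sum_j|W^{i,j}|*p_s*\rho_0^j\le\kappa,\qquad \sum_i|\check W^{i,j}|*p_s*\rho_0^i\le\kappa .
\end{equation}
Since $p_1*\rho_0^j$ has a positive minimum on the unit ball, it follows that $|W^{i,j}|(B_1(x))\le C$ for all $x$. Hence
\begin{equation}\label{Wsup}
\|p_s*|W^{i,j}|\|_\infty\le Cs^{-d/2},\qquad 0<s\le T .
\end{equation}

The link between \eqref{eul} and \eqref{lag} is the following result of Benamou, Carlier, Di Marino and Nenna. Here $\mathcal P_2$ carries the quadratic Wasserstein distance.

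\begin{prop}[{\cite[Lemma 4.1 and Corollary 4.7]{BCDN}}]\label{bcdn}
Let $\mu$ be a probability density with finite second moment and finite entropy, and let $R^\mu=\int\PP_x\,\mu(x)\dd x$.
\begin{enumerate}
\item[(i)] If $\partial_t\rho-\frac12\Delta\rho+\Div(\rho v)=0$ with $\rho_0=\mu$ and finite kinetic energy, then $\rho\in C([0,T];\mathcal P_2)$ and
\[
\frac18\int_0^TI(\rho_t)\dd t\le\frac12\int_0^T\!\!\int|v|^2\dd\rho_t\dd t+\frac12\big(\en(\mu)-\en(\rho_T)\big).
\]
\item[(ii)] For $\rho\in C([0,T];\mathcal P_2)$ with $\rho_0=\mu$, let $\mathcal E(\rho)$ be the infimum of $\frac12\int_0^T\!\int|v|^2\dd\rho_t\dd t$ over all such $v$. Then
\[
\mathcal E(\rho)=\inf\{\en(P|R^\mu):P_t=\rho_t\text{ for all }t\}.
\]
\end{enumerate}
\end{prop}

When they are finite, both infima in (ii) are attained. The first is attained at a unique $v$, because the constraint defines a closed affine subset of $L^2(\rho_t\dd t)$. The second is attained because sublevel sets of the entropy are narrowly compact. Also, if $P_0=\mu$ and $\en(P|R^\mu)<\infty$, then $\int\|\omega\|_\infty^2\dd P<\infty$ by \eqref{DV}, so that $(P_t)_t\in C([0,T];\mathcal P_2)$.

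\begin{lem}\label{fisher}
Let $P\in\mathcal P(\Omega)$ satisfy $h=\en(P|R^i)<\infty$ and $P_0\le c\rho_0^i$ for some $c$. Then $\int_0^TI(P_t)\dd t\le C(1+h)$, with $C$ independent of $c$. If $P_0=\rho_0^i$, then
\begin{equation}\label{sharpI}
\frac18\int_0^TI(P_t)\dd t\le h+\frac d2\log(1+h)+C .
\end{equation}
\end{lem}
\begin{proof}
Let $\mu=P_0$. Then $\en(P|R^\mu)=h-\en(\mu|\rho_0^i)$ and $\en(\mu)\le\en(\mu|\rho_0^i)+\log\|\rho_0^i\|_\infty$. The entropy of $P_T$ relative to the probability density proportional to $(1+|x|^2)^{-d}$ is non-negative. Proposition \ref{bcdn} therefore gives
\[
\frac18\int_0^TI(P_t)\dd t\le h+C+\frac d2\int\log(1+|x|^2)\dd P_T .
\]
By \eqref{DV} and (H1), the last integral is at most $h+C$. If $P_0=\rho_0^i$, then \eqref{DV} with $f=|\omega_T-\omega_0|^2/4T$ gives $\int|x|^2\dd P_T\le C(1+h)$, and \eqref{sharpI} follows from Jensen's inequality.
\end{proof}

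By Lemma \ref{fisher} and Lemma \ref{morrey} of the appendix, the negative parts of the kernels contribute a finite amount to $J(Q)$ for every $Q\in\A$. Thus $J$ is well defined with values in $(-\infty,+\infty]$. Moreover $J(R^1,\dots,R^N)<\infty$ by \eqref{H3s}. By Proposition \ref{bcdn}, problems \eqref{eul} and \eqref{lag} have the same value and the same minimizing curves $\rho$.

We now freeze the interaction, as in \cite{DN}. Given $Q\in\A$, let $\rho^j_t=Q^j_t$, and call $E=\sum_i\en(Q^i|R^i)$ the \emph{energy} of $Q$. Put
\[
H^i_\pm(t,\cdot)=\sum_jW_\pm^{i,j}*\rho^j_t,\qquad H^i=H^i_+-H^i_-,\qquad A^i_\pm(\omega)=\int_0^TH^i_\pm(t,\omega_t)\dd t,
\]
\[
F^i=A^i_+-A^i_-+g^i(\omega_T),\qquad J^i(P)=\en(P|R^i)+\int F^i\dd P .
\]
We use jointly Borel versions of the densities. The choice does not matter, since all the path measures below have absolutely continuous marginals at almost every time. We say that $Q\in\A$ is an \emph{equilibrium} (a Nash equilibrium of finite energy) if $Q^i$ minimizes $J^i$ on $\A^i$ for every $i$.

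\begin{lem}\label{gibbs}
Let $Q\in\A$ have energy $E$. Then $\int A^i_+\dd R^i\le N\kappa T$, and
\begin{equation}\label{expA}
\log\int e^{qA^i_-}\dd R^i\le1+Cq^2(1+E)\qquad\text{for all }q>0 .
\end{equation}
The unique minimizer of $J^i$ on $\A^i$ is $D^iR^i$, where
\begin{equation}\label{defD}
D^i(\omega)=e^{\phi^i(\omega_0)-F^i(\omega)},\qquad\phi^i(x)=-\log\E_xe^{-F^i}.
\end{equation}
\end{lem}
\begin{proof}
The first bound follows from $\langle W_+^{i,j}*\rho_t^j,R^i_t\rangle=\langle\check W_+^{i,j}*p_t*\rho_0^i,\rho_t^j\rangle\le\kappa$.

Let $P$ be the probability measure proportional to $e^{q(A^i_-\wedge n)}R^i$, and let $h=\en(P|R^i)$. Lemmas \ref{morrey} and \ref{fisher} and the Cauchy--Schwarz inequality in time give $\int A_-^i\dd P\le C\sqrt{(1+E)(1+h)}$. Hence
\[
\log\int e^{q(A^i_-\wedge n)}\dd R^i=q\int(A^i_-\wedge n)\dd P-h\le1+Cq^2(1+E).
\]
Letting $n\to\infty$ proves \eqref{expA}.

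Since $-\E_xe^{-F^i}\le\phi^i(x)\le\E_xF^i$, we have $\phi^i\in L^1(\rho_0^i)$. For $\rho_0^i$-a.e.\ $x$ we have $\E_xD^i=1$ and, by Jensen's inequality,
\[
\E_x[D^i\log D^i]\le\log\E_x[(D^i)^2]\le2\phi^i(x)+\E_xe^{-2F^i}.
\]
Thus $D^iR^i\in\A^i$. For $P\in\A^i$ we have $A^i_-\in L^1(P)$ by \eqref{DV}, and so
\[
J^i(P)=\en(P|D^iR^i)+\langle\phi^i,\rho_0^i\rangle .
\]
This proves the last assertion.
\end{proof}

\begin{lem}\label{trunc}
The infima of $J^i$ on $\A^i$ and of $J$ on $\A$ do not change if the competitors are required to have bounded densities with respect to the $R^i$.
\end{lem}
\begin{proof}
For $P=fR^i\in\A^i$ let
\[
P^{(n)}=\big(f\wedge n+\theta_n(\omega_0)\big)R^i,\qquad\theta_n(x)=1-\E_x[f\wedge n].
\]
For $\rho_0^i$-a.e.\ $x$ we have $\E_xf=1$, so $\theta_n(x)\in[0,1]$ decreases to $0$. Thus $P^{(n)}\in\A^i$, and its density is bounded, is at most $f+1$, and tends to $f$. If $J^i(P)<\infty$, then $F^i\in L^1(P+R^i)$ and $J^i(P^{(n)})\to J^i(P)$ by dominated convergence.

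If $J(P^1,\dots,P^N)<\infty$, truncate every component in this way. The marginal densities converge a.e., being sums of two monotone sequences. The integrands in the interaction term are dominated by $(P^i_t+R^i_t)(x)\,(P^j_t+R^j_t)(x-y)$. This function is integrable for $\mathrm dt\dd x\,|W^{i,j}|(\mathrm dy)$, by \eqref{H3s} and the finiteness of $J$. Dominated convergence applies again.
\end{proof}

\begin{prop}\label{mineq}
If the kernels are symmetric, every minimizer $Q$ of \eqref{lag} is an equilibrium.
\end{prop}
\begin{proof}
Let $P\in\A^i$ have bounded density, and replace $Q^i$ by $(1-\varepsilon)Q^i+\varepsilon P$. All the interaction integrals converge absolutely, by \eqref{H3s} and because $J(Q)<\infty$. The interaction term is therefore a quadratic polynomial in $\varepsilon$. By symmetry, its derivative at $0$ is $\int_0^T\langle H^i(t,\cdot),P_t-Q^i_t\rangle\dd t$. Minimality and the convexity of the entropy give $0\le\varepsilon(J^i(P)-J^i(Q^i))+O(\varepsilon^2)$. Let $\varepsilon\to0$ and apply Lemma \ref{trunc}.
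\end{proof}

\subsection{Analysis of the equilibria}

Throughout this subsection $Q$ is an equilibrium, so that $Q^i=D^iR^i$. The kernels need not be symmetric. We first quantify how far an agent with a bounded cost can move.

\begin{lem}\label{spread}
Let $K\ge1$, and let $D\ge0$ satisfy $\E_xD=1$ and $\E_xD^2\le e^{2K}$. Then for all $s,t>0$ with $t\le T$ and all $y\in\R^d$,
\[
\E_x[D\,p_s(y-\omega_t)]\le e\Big(1+\frac{2Kt}s\Big)^{d/2}p_{s+2Kt}(y-x).
\]
\end{lem}
\begin{proof}
By Jensen's inequality for the probability $D\PP_x$, and then by Cauchy--Schwarz,
\[
\E_x[D\,p_s(y-\omega_t)]\le\big(\E_x[D\,p_s(y-\omega_t)^K]\big)^{1/K}\le e\,\big(\E_x[p_s(y-\omega_t)^{2K}]\big)^{1/2K}.
\]
A Gaussian integration gives
\[
\E_xe^{-K|y-\omega_t|^2/s}=\Big(1+\frac{2Kt}s\Big)^{-d/2}e^{-K|y-x|^2/(s+2Kt)}.
\]
Hence the previous expression is at most $e(2\pi s)^{-d/2}\exp\big(-\frac{|y-x|^2}{2(s+2Kt)}\big)$, which is the claimed bound.
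\end{proof}

Recall that $c_d=2e(5d^2)^{d/2}$, and set
\[
K_0=1+8G+4c_d\kappa T .
\]

\begin{prop}\label{key}
For every $r\ge2$,
\begin{equation}\label{Lr}
\sum_i\int(D^i)^r\dd R^i\le Ne^{rK_0}+2\sum_i\int e^{4rA^i_-}\dd R^i .
\end{equation}
In particular, if all the kernels are non-negative, then $D^i\le e^{K_0}$ $R^i$-a.e.
\end{prop}
\begin{proof}
For $\rho_0^i$-a.e.\ $x$ define
\[
k^i(x)=\frac1r\log\E_x[(D^i)^r],\qquad\ell^i(x)=\frac1r\log\E_xe^{rA^i_-}.
\]
Since $A_+^i\ge0$, formula \eqref{defD} gives
\begin{equation}\label{kphi}
k^i\le\phi^i+G+\ell^i .
\end{equation}
Fix $K\ge K_0$. Let $\beta^j_t$ be the marginal at time $t$ of the restriction of $Q^j$ to $\{k^j(\omega_0)>K\}$, and let
\[
a(K)=\sum_j\rho_0^j(\{k^j>K\})=\sum_j\beta_t^j(\R^d)\le N .
\]

\emph{Step 1: the averaged field.} If $k^j(x)\le K$, then $\E_x[(D^j)^2]\le e^{2K}$. Applying Lemma \ref{spread} at these points and integrating in $x$, we obtain
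\[
p_s*\rho^j_t\le e\Big(1+\frac{2Kt}s\Big)^{d/2}p_{s+2Kt}*\rho_0^j+p_s*\beta_t^j .
\]
Convolve with $W_+^{i,j}$ and sum over $j$. By \eqref{H3s},
\begin{equation}\label{avg}
p_s*H_+^i(t,\cdot)\le e\kappa\Big(1+\frac{2Kt}s\Big)^{d/2}+\sum_jp_s*W_+^{i,j}*\beta_t^j .
\end{equation}

\emph{Step 2: a randomized competitor.} Define
\[
\gamma(t)=\Big(\frac{Kt}{2d^2}\Big)^{1/2}\Big(\frac tT\Big)^{\frac1{2d}},\qquad s(t)=t+\gamma(t)^2 .
\]
Then
\begin{equation}\label{gamma}
\int_0^T\dot\gamma^2\dd t=\frac K{8d}\Big(1+\frac1d\Big)^2\le\frac K{2d},\qquad
\Big(1+\frac{2Kt}{s(t)}\Big)^{d/2}\le(5d^2)^{d/2}\sqrt{\frac Tt}.
\end{equation}
For $\xi\in\R^d$, let $\PP_x^\xi$ be the image of $\PP_x$ under $\omega\mapsto\omega+\gamma\xi$. By the Cameron--Martin formula, $\en(\PP_x^\xi|\PP_x)=\frac12|\xi|^2\int_0^T\dot\gamma^2\dd t$. Since $F^i\le A_+^i+G$, inequality \eqref{DV} gives
\[
\phi^i(x)\le G-\log\E_xe^{-A^i_+}\le G+\frac{K|\xi|^2}{4d}+\int A_+^i\dd\PP_x^\xi .
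\]
Now average over a standard Gaussian vector $\xi$. The position at time $t$ then has density $p_{s(t)}(\cdot-x)$. By \eqref{avg} and \eqref{gamma},
\[
\phi^i\le G+\frac K4+c_d\kappa T+U^i,\qquad U^i:=\sum_j\int_0^Tp_{s(t)}*W_+^{i,j}*\beta_t^j\dd t .
\]
Because $2G+c_d\kappa T\le K/4$, we deduce from \eqref{kphi} that
\begin{equation}\label{half}
k^i\le\frac K2+U^i+\ell^i\qquad\rho_0^i\text{-a.e.}
\end{equation}

\emph{Step 3: absorption.} The second bound in \eqref{H3s} gives
\[
\sum_i\langle U^i,\rho_0^i\rangle=\sum_j\int_0^T\Big\langle\sum_i\check W_+^{i,j}*p_{s(t)}*\rho_0^i,\ \beta_t^j\Big\rangle\dd t\le\kappa T\,a(K).
\]
By \eqref{half}, $k^i>K$ implies $U^i>K/4$ or $\ell^i>K/4$. Markov's inequality yields
\[
a(K)\le\frac{4\kappa T}K\,a(K)+\sum_i\rho_0^i(\{4\ell^i>K\}).
\]
Since $K_0\ge8\kappa T$, we conclude that $a(K)\le2\sum_i\rho_0^i(\{4\ell^i>K\})$ for every $K\ge K_0$. Therefore
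\[
\sum_i\int(D^i)^r\dd R^i=\sum_i\langle e^{rk^i},\rho_0^i\rangle\le Ne^{rK_0}+\int_{K_0}^\infty re^{rK}a(K)\dd K\le Ne^{rK_0}+2\sum_i\langle e^{4r\ell^i},\rho_0^i\rangle .
\]
By Jensen's inequality $e^{4r\ell^i(x)}\le\E_xe^{4rA_-^i}$, and \eqref{Lr} follows. If the kernels are non-negative, then $A_-^i=0$. Taking $r$-th roots in \eqref{Lr} and letting $r\to\infty$ gives $D^i\le e^{K_0}$.
\end{proof}

From now on $C$ may also depend on an upper bound for the energy $E$.

\begin{lem}\label{bounded}
We have $H^i_++H^i_-\le C$ a.e., and $C^{-1}\le D^i\le C$ $R^i$-a.e.
\end{lem}
\begin{proof}
Write $\bar H=H^i_++H^i_-$ and take $r=2d$. By \eqref{Lr} and \eqref{expA}, $\|D^j\|_{L^r(R^j)}\le C$. For $0<\tau\le T$ let $w=p_\tau*|W^{i,j}|$. H\"older's inequality, \eqref{H3s} and \eqref{Wsup} give
\[
w*\rho_s^j(x)=\int w(x-\omega_s)D^j\dd R^j\le C\,\|w\|_\infty^{1/r}\big(w*R^j_s(x)\big)^{1-1/r}\le C\tau^{-1/4}.
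\]
Hence
\begin{equation}\label{kato}
\|p_\tau*\bar H(s,\cdot)\|_\infty\le C\tau^{-1/4}\qquad(0<s,\tau\le T).
\end{equation}

We now apply Khas'minskii's argument \cite{Kha} to $\PP_x$ conditioned on $\omega_t=y$, where $t\in(0,T]$. This is a Brownian bridge followed by a Brownian motion. Denote its expectation by $\E'$ and the canonical filtration by $(\mathcal F_s)$. For $s<s'$ with $s'\ne t$, the law of $\omega_{s'}$ given $\mathcal F_s$ is Gaussian with covariance $\tau\,\mathrm{Id}$, where
\[
\tfrac12\min(s'-s,|s'-t|)\le\tau\le T .
\]
By \eqref{kato}, the integrals $B_{s,b}=\int_s^b\bar H(s',\omega_{s'})\dd s'$ satisfy $\E'[B_{s,b}|\mathcal F_s]\le C(b-s)^{3/4}$. Choose $\delta>0$ with $C\delta^{3/4}\le1/2$. If $b-s\le\delta$, write $B_{s,b}^n/n!$ as an integral over ordered times and condition successively. This gives $\E'[B_{s,b}^n|\mathcal F_s]\le n!\,2^{-n}$, and so $\E'[e^{B_{s,b}}|\mathcal F_s]\le2$. Splitting $[0,T]$ into intervals of length at most $\delta$, we obtain
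\[
\E_x\big[e^{A^i_++A^i_-}\,\big|\,\omega_t=y\big]\le C\qquad\text{for all }x,y,t .
\]
In particular $\phi^i(x)\le\E_xF^i\le C$, and
\[
\rho^i_t(y)=\int\rho_0^i(x)\,e^{\phi^i(x)}\,p_t(y-x)\,\E_x[e^{-F^i}|\omega_t=y]\dd x\le C\,p_t*\rho_0^i(y).
\]
This holds for every $i$, so \eqref{H3s} gives $\bar H\le C$. Then $F^i$ is bounded, and the bounds on $D^i$ follow from \eqref{defD}.
\end{proof}

We can now return to system \eqref{mfg}.

\begin{thm}\label{main}
Assume (H1)--(H4). Let $Q$ be an equilibrium and let $\rho^i_t=Q^i_t$. Then there are functions $u^i$ such that $(u^i,\rho^i)_i$ is a regular solution of \eqref{mfg}. Moreover
\begin{equation}\label{bounds}
C^{-1}p_t*\rho_0^i\le\rho_t^i\le C\,p_t*\rho_0^i,\qquad|u^i|+|\nabla u^i|+|H^i|\le C,
\end{equation}
\begin{equation}\label{holder}
|\nabla\rho^i_t|+\frac{|\rho^i_t-\rho^i_s|}{\sqrt{t-s}}\le\frac C{\sqrt t}\,p_{2t}*\rho_0^i\qquad(t/2\le s<t\le T).
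\end{equation}
The constant depends on $Q$ only through a bound for its energy, and on the kernels only through $\kappa$ and $\eta$. If the kernels are non-negative, then $\rho_t^i\le e^{K_0}p_t*\rho_0^i$.

If the kernels are symmetric, these conclusions hold for every minimizer of \eqref{lag} and for every minimizer $(\rho,v)$ of \eqref{eul}. In the latter case $v^i=-\nabla u^i$ a.e.
\end{thm}
\begin{proof}
The bounds on $\rho^i$ and $H^i$ come from Lemma \ref{bounded} and Proposition \ref{key}. For the rest we use the Hopf--Cole variables. Drop the index $i$, write $H_s=H(s,\cdot)$, and set
\[
z_t(x)=\E_x\exp\Big(-\int_t^TH_s(\omega_{s-t})\dd s-g(\omega_{T-t})\Big),\qquad u=-\log z .
\]
Then $u(0,\cdot)=\phi$. Let $\hat z_t$ be the density of the marginal at time $t$ of the measure $\exp\big(\phi(\omega_0)-\int_0^tH_s(\omega_s)\dd s\big)R$. The Markov property gives $\rho_t=z_t\hat z_t$, as well as the Duhamel formulas
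\[
z_t=p_{T-t}*e^{-g}-\int_t^Tp_{s-t}*(H_sz_s)\dd s,\qquad
\hat z_t=p_t*(e^\phi\rho_0)-\int_0^tp_{t-s}*(H_s\hat z_s)\dd s .
\]
As $H$ is bounded, $C^{-1}\le z\le C$ and $0\le\hat z_t\le Cp_t*\rho_0$.

Recall that $|\nabla p_t|\le Ct^{-1/2}p_{2t}$, and that $p_s\le2^{d/2}p_t$ for $t/2\le s\le t$. Since $e^{-g}$ is Lipschitz, differentiating the Duhamel formulas gives
\[
|\nabla z|\le C,\qquad|\nabla\hat z_t|\le Ct^{-1/2}p_{2t}*\rho_0 .
\]
Next write the same formulas between the times $s$ and $t$, and use the identity $p_h*f-f=\frac12\sum_k\int_0^h\partial_kp_\tau*\partial_kf\dd\tau$. This gives $|z_t-z_s|\le C\sqrt{t-s}$ for all $s<t$, and
\[
|\hat z_t-\hat z_s|\le C\sqrt{(t-s)/t}\;p_{2t}*\rho_0\qquad(t/2\le s<t).
\]
Estimates \eqref{bounds} and \eqref{holder} follow, and $u$ is continuous on $[0,T]\times\R^d$. Also $\hat z_t\to e^\phi\rho_0$ in $L^1$ as $t\to0$, so $\rho\in C([0,T];L^1)$.

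By \eqref{holder} and \eqref{H3s}, $H$ is locally H\"older continuous on $(0,T)\times\R^d$. The equations
\[
-\partial_tz-\tfrac12\Delta z=-Hz,\qquad\partial_t\hat z-\tfrac12\Delta\hat z=-H\hat z
\]
thus have locally H\"older right-hand sides. By interior Schauder regularity, $z$ and $\hat z$ belong to $C^{1,2}((0,T)\times\R^d)$. The first equation is the Hamilton--Jacobi equation for $u$, and
\[
\partial_t\rho=\tfrac12(z\Delta\hat z-\hat z\Delta z)=\tfrac12\Delta\rho+\Div(\rho\nabla u).
\]
Hence $(u^i,\rho^i)_i$ is a regular solution.

By It\^o's formula,
\[
D=\exp\Big(-\int_0^T\nabla u(t,\omega_t)\cdot\mathrm d\omega_t-\frac12\int_0^T|\nabla u(t,\omega_t)|^2\dd t\Big).
\]
Since $\nabla u$ is bounded, Girsanov's theorem gives $\en(Q^i|R^i)=\frac12\int_0^T\!\int|\nabla u^i|^2\dd\rho^i_t\dd t$.

Finally, let the kernels be symmetric. Minimizers of \eqref{lag} are equilibria by Proposition \ref{mineq}. If $(\rho,v)$ minimizes \eqref{eul}, then $v^i$ attains $\mathcal E(\rho^i)$. Choose $Q^i$ with marginals $\rho^i_t$ and $\en(Q^i|R^i)=\mathcal E(\rho^i)$. Then $Q$ minimizes \eqref{lag}, so the first part of the theorem applies. By the last identity, $-\nabla u^i$ also attains $\mathcal E(\rho^i)$. The optimal field is unique, hence $v^i=-\nabla u^i$.
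\end{proof}

\section{The entropic problem}\label{sec:ent}

We now construct equilibria by smoothing the kernels. The estimates of Theorem \ref{main} provide the compactness, so no lower semi-continuity of the attractive term is needed. The number $\Lambda$ of \eqref{Lambda} is controlled by
\[
\eta_0=\max_{i,j}\ \limsup_{r\to0}\ \sup_x\ r^{2-d}\,W_-^{i,j}(B_r(x)).
\]
Indeed, Lemma \ref{morrey} with $r_0$ small gives $\Lambda\le C_dN\eta_0$, where $C_d$ depends only on $d$. In particular $\Lambda=0$ if the kernels are non-negative, or if $d\ge2$ and $W_-^{i,j}\in L^{d/2}+L^\infty$.

\begin{thm}\label{exist}
Assume (H1)--(H4).
\begin{enumerate}
\item[(i)] If the kernels are symmetric and $\Lambda<1$, then \eqref{eul} and \eqref{lag} have minimizers.
\item[(ii)] If $\Lambda<1/2$, an equilibrium exists, whether or not the kernels are symmetric.
\end{enumerate}
In both cases \eqref{mfg} has a regular solution.
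\end{thm}
\begin{proof}
Let $W_n^{i,j}=p_{2/n}*W^{i,j}$, and let $\V_n$ and $J_n$ be the corresponding functionals. By \eqref{Wsup}, these kernels are bounded continuous functions. They are symmetric if the $W^{i,j}$ are. Since $|W_n^{i,j}|\le p_{2/n}*|W^{i,j}|$ and $(W_n^{i,j})_-\le p_{2/n}*W_-^{i,j}$, they satisfy (H3) and (H4) with the same constants.

Fix $\lambda>\Lambda$, with $\lambda<1$ in case (i) and $\lambda<1/2$ in case (ii). In this proof constants may depend on $\lambda$ and on the $W^{i,j}$, but not on $n$. We have $\V_n(\sigma)=\V(p_{1/n}*\sigma)$, and convolution does not increase $I$. Hence $\V_n(\sigma)\ge-\frac\lambda8\sum_iI(\sigma^i)-C$. By \eqref{sharpI}, every $Q\in\A$ with energy $E$ satisfies
\begin{equation}\label{coerc}
\int_0^T\V_n(Q_t)\dd t\ge-\lambda E-C\log(2+E).
\end{equation}

\emph{Step 1: approximate equilibria of bounded energy.} In case (i), $J_n$ is the sum of the entropies and of a bounded narrowly continuous functional. It therefore has a minimizer $Q_n$, which is an equilibrium by Proposition \ref{mineq}. Since $J_n(Q_n)\le J_n(R^1,\dots,R^N)\le C$, inequality \eqref{coerc} shows that the energies $E_n$ are bounded.

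In case (ii), fix $n$. There is a number $M$ such that $|F^i|\le M$ for every $Q\in\A$. The map $Q\mapsto(D^iR^i)_i$ of Lemma \ref{gibbs} thus sends the convex, narrowly compact set
\[
\{Q\in\A:Q^i\le e^{2M}R^i\text{ for all }i\}
\]
into itself. This map is continuous, because narrow convergence of $Q$ implies bounded pointwise convergence of $H^i$, and hence of $D^i$. The Schauder--Tychonoff theorem gives a fixed point $Q_n$, which is an equilibrium. Summing the inequalities $J^i(Q_n^i)\le J^i(R^i)$, we find
\[
E_n+2\int_0^T\V_n(Q_{n,t})\dd t\le2NG+N^2\kappa T .
\]
As $2\lambda<1$, inequality \eqref{coerc} again shows that $E_n$ is bounded.

\emph{Step 2: the limit.} By Theorem \ref{main}, the marginals $\rho_n^i$ of $Q_n^i$ satisfy \eqref{bounds} and \eqref{holder} uniformly in $n$. Along a subsequence they converge, locally uniformly on $(0,T]\times\R^d$, to functions $\rho^i$. For fixed $t>0$, the functions $p_{2/n}*\rho^j_{n,t}$ converge pointwise to $\rho_t^j$. When $2/n\le t$, they are bounded by $Cp_{2t}*\rho_0^j$. By \eqref{H3s} and dominated convergence,
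\[
H_n^i=\sum_jW^{i,j}*(p_{2/n}*\rho_n^j)\longrightarrow H^i:=\sum_jW^{i,j}*\rho^j
\]
pointwise and boundedly on $(0,T]\times\R^d$. Hence $D_n^i$ converges pointwise and boundedly to the density $D^i$ that \eqref{defD} associates with $H^i$. The measure $Q^i=D^iR^i$ belongs to $\A^i$ and has marginals $\rho_t^i$. By Lemma \ref{gibbs}, $Q$ is an equilibrium. This proves (ii).

\emph{Step 3: minimality in case (i).} The convergences of Step 2 give $J_n(Q_n)\to J(Q)$. Let $P\in\A$ have bounded densities. By \eqref{H3s}, the functions $W^{i,j}*P_t^j$ are uniformly bounded. Their convolutions with $p_{2/n}$ converge to them a.e., so $J_n(P)\to J(P)$. Since $J_n(Q_n)\le J_n(P)$, we obtain $J(Q)\le J(P)$. By Lemma \ref{trunc}, $Q$ minimizes \eqref{lag}. Proposition \ref{bcdn} then provides a minimizer of \eqref{eul}.

The last assertion follows from Theorem \ref{main}.
\end{proof}

\begin{rmk}
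Take $W^{i,j}=a_{ij}\delta_0$, where $(a_{ij})$ is any matrix with non-negative entries. Under (H1) and (H2), Theorem \ref{exist} gives a regular solution of the local competition system with couplings $\sum_ja_{ij}\rho^j$, for all $d$ and $T$. The matrix need not be symmetric or positive semi-definite.
\end{rmk}

\section{Optimality of the assumptions}\label{sec:opt}

In this section we assume only (H1), (H2) and the symmetry of the kernels.

\begin{thm}\label{rep}
Let the kernels be non-negative. Then \eqref{mfg} has a regular solution if and only if (H3) holds. In that case \eqref{eul} has minimizers, and all of them are regular solutions.
\end{thm}
\begin{proof}
If (H3) holds, apply Theorems \ref{exist} and \ref{main}, with $\Lambda=0$. Conversely, given a regular solution, choose $t_n\to0$ such that $\rho^j_{t_n}\to\rho_0^j$ a.e. By Fubini's theorem and Fatou's lemma,
\[
W^{i,j}*\rho_0^j\le\liminf_nW^{i,j}*\rho_{t_n}^j\qquad\text{a.e.}
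\]
The right-hand side is bounded. By symmetry this is (H3).
\end{proof}

For non-positive kernels, $\V$ is well defined with values in $[-\infty,0]$ even without (H4). So \eqref{eul} and \eqref{Lambda} make sense, with the convention $\inf\emptyset=+\infty$.

\begin{thm}\label{att}
Let the kernels be non-positive, with bounded densities outside some ball.
\begin{enumerate}
\item[(i)] If $\Lambda<\infty$, then (H3) and (H4) hold. In particular, minimizers exist if $\Lambda<1$.
\item[(ii)] If $\Lambda>1$, the infimum in \eqref{eul} is $-\infty$.
\end{enumerate}
Consequently, whenever the infimum in \eqref{eul} is finite, every minimizer is a regular solution.
\end{thm}
\begin{proof}
(i) Each kernel is a finite measure plus a bounded function, so (H3) holds. For $r\le1$ and $x\in\R^d$, take $\sigma^k=\frac12\big(p_{r^2}+p_{r^2}(\cdot-x)\big)$ for all $k$. By convexity, $I(\sigma^k)\le d/r^2$. Since $\Lambda<\infty$,
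\[
\tfrac18\,p_{2r^2}*|W^{i,j}|(x)\le-\V(\sigma)\le Cr^{-2}.
\]
This gives (H4), because $p_{2r^2}\ge C^{-1}r^{-d}$ on $B_r(0)$. If $\Lambda<1$, Theorem \ref{exist} applies.

(ii) Removing bounded functions from the kernels changes $\V$ by a bounded amount. We may thus assume that the kernels are supported in a ball $B_b(0)$. Write $\mathbf I(\sigma)=\sum_iI(\sigma^i)$ and fix $1<\lambda'<\lambda<\Lambda$. For every $n$ there is a tuple $\sigma$ with $\mathbf I(\sigma)<\infty$ and
\[
-\V(\sigma)\ge\frac\lambda8\mathbf I(\sigma)+n .
\]
Below, the constants do not depend on $n$.

We first move $\sigma$ into a fixed compact set. Choose $L>2+b$ with $(1-(2+b)/L)^d>\lambda'/\lambda$. Let $\chi\in C_c^\infty(\R^d)$ satisfy $\chi=1$ on $[1,L-1]^d$ and $\sum_{k\in\mathbb Z^d}\chi^2(\cdot+Lk)=1$. For $a\in[0,L)^d$ define the probability densities
\[
\sigma_a^i(x)=\chi^2(x)\sum_{k\in\mathbb Z^d}\sigma^i(x+a+Lk).
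\]
The functional $I$ is convex and one-homogeneous, hence subadditive. Also $\sum_k(\chi\nabla\chi)(\cdot+Lk)=0$, so the cross terms cancel as in the IMS localization formula. This gives $\mathbf I(\sigma_a)\le\mathbf I(\sigma)+C$.

In $-\V(\sigma_a)$, keep only the products of terms with the same index $k$, and average over $a$. We obtain
\[
L^{-d}\int_{[0,L)^d}-\V(\sigma_a)\dd a\ \ge\ -\V(\sigma)\,\inf_{|y|\le b}L^{-d}\!\int\chi^2(x)\chi^2(x-y)\dd x .
\]
The infimum is at least $(1-(2+b)/L)^d$. Hence, for some $a$,
\begin{equation}\label{loc}
-\V(\sigma_a)\ge\frac{\lambda'}8\mathbf I(\sigma_a)+\frac n\lambda-C .
\end{equation}

We now build a competitor. Consider the path measure with density
\[
\frac{\sigma_a^i(\omega_{T/2})}{p_{T/2}(\omega_{T/2}-\omega_0)}
\]
with respect to $R^i$. Its marginals at times $0$ and $T/2$ are $\rho_0^i$ and $\sigma_a^i$. Since $\sigma^i_a$ is supported in a fixed compact set, its relative entropy is at most $\en(\sigma_a^i)+C$. The logarithmic Sobolev inequality gives $\en(\sigma_a^i)\le\frac d2\log I(\sigma_a^i)$. By Proposition \ref{bcdn}, we can therefore join $\rho_0^i$ to $\sigma_a^i$ during $[0,T/2]$ with kinetic energy at most $C+\frac d2\log(1+\mathbf I(\sigma_a))$.

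On $[T/2,T]$ we keep $\rho_t^i=\sigma_a^i$, using $v^i=\frac12\nabla\log\sigma_a^i$. This costs $\frac T{16}I(\sigma_a^i)$. The interaction on $[0,T/2]$ is non-positive. By \eqref{loc}, the total cost is thus at most
\[
C+\frac{Nd}2\log\big(1+\mathbf I(\sigma_a)\big)-\frac{T(\lambda'-1)}{16}\,\mathbf I(\sigma_a)-\frac{Tn}{2\lambda}\ \le\ C-\frac{Tn}{2\lambda}.
\]
Letting $n\to\infty$ proves (ii).

If the infimum is finite, then $\Lambda\le1$ by (ii). So (H3) and (H4) hold by (i), and Theorem \ref{main} applies.
\end{proof}

\begin{rmk}[Riesz kernels]
Let $N=2$, $d\ge3$, $W^{i,i}=0$ and $W^{1,2}=W^{2,1}=c|x|^{-\alpha}$.
\begin{itemize}
\item If $c>0$ and $0<\alpha<d$, minimizers exist and are regular solutions. If $c>0$ and $\alpha\ge d$, there is no classical solution with probability densities $\rho^j_t$. Indeed, $\rho_t^j$ would be continuous, and positive by the strong maximum principle, so the coupling would be identically $+\infty$.
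\item If $c<0$ and $0<\alpha<2$, then $\eta_0=0$, so minimizers exist and are regular solutions. If $c<0$ and $2<\alpha<d$, then (H4) fails and the infimum is $-\infty$.
\item If $c<0$ and $\alpha=2$, let $C_*$ be the best constant in
\[
\iint\frac{f(x)^2f(y)^2}{|x-y|^2}\dd x\dd y\le C_*\|f\|_2^2\|\nabla f\|_2^2 .
\]
The kernel $|x|^{-2}$ is positive definite, so $\Lambda\le|c|C_*$. Taking $\sigma^1=\sigma^2$ and dilating shows that equality holds. Thus regular minimizers exist for $|c|<1/C_*$, and the infimum is $-\infty$ for $|c|>1/C_*$.
\end{itemize}
\end{rmk}

\appendix
\section{Fisher information and Morrey measures}

The following estimate can be read as a consequence of the classical product rule $H^1\cdot H^1\subset B^1_{1,2}$ in Besov spaces. We include a direct proof.

\begin{lem}\label{morrey}
Let $\nu\ge0$ be a Radon measure with $\nu(B_r(x))\le\eta r^{d-2}$ for all $x$ and all $0<r\le r_0$. Then, for all probability densities $\sigma,\sigma'$ with finite Fisher information,
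\[
\langle\nu*\sigma,\sigma'\rangle\le C_d\,\eta\Big(r_0^{-2}+\sqrt{I(\sigma)I(\sigma')}\Big).
\]
\end{lem}
\begin{proof}
In this proof $C$ depends only on $d$. We first show that
\begin{equation}\label{square}
\int_0^\infty\|\Delta p_s*\sigma\|_1^2\dd s\le C\,I(\sigma).
\end{equation}
Let $f=\sqrt\sigma$ and $\delta_hf=f(\cdot+h)+f(\cdot-h)-2f$. By convexity of the square, $\delta_h\sigma\ge2f\,\delta_hf$. Since $\int\delta_h\sigma=0$,
\[
\|\delta_h\sigma\|_1=2\|(\delta_h\sigma)_-\|_1\le4\|\delta_hf\|_2 .
\]
The function $\Delta p_s$ is even and has zero integral, so $\Delta p_s*\sigma=\frac12\int\Delta p_s(h)\,\delta_h\sigma\dd h$. Moreover $|\Delta p_s|\le Cs^{-1}p_{2s}$. By Jensen's inequality and Plancherel's theorem,
\[
\|\Delta p_s*\sigma\|_1^2\le\frac C{s^2}\int p_{2s}(h)\|\delta_hf\|_2^2\dd h\le C\int\min(s^{-2},|\xi|^4)\,|\hat f(\xi)|^2\dd\xi .
\]
As $\int_0^\infty\min(s^{-2},|\xi|^4)\dd s=2|\xi|^2$, inequality \eqref{square} follows.

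Put $s_0=r_0^2$. Covering $\R^d$ by a grid of cubes of diameter $\sqrt s$, we find $\|p_s*\nu\|_\infty\le C\eta/s$ for $s\le s_0$. The function $\psi(s)=\langle p_{3s}*\nu*\sigma,\sigma'\rangle$ is smooth for $s>0$, and
\[
\psi'(s)=\tfrac32\langle\Delta p_{2s}*(p_s*\nu)*\sigma,\sigma'\rangle,\qquad
\psi''(s)=\tfrac94\big\langle(p_s*\nu)*(\Delta p_s*\sigma),\ \Delta p_s*\sigma'\big\rangle .
\]
Hence $\psi(s_0)+s_0|\psi'(s_0)|\le C\eta/s_0$, and
\[
s|\psi''(s)|\le C\eta\,\|\Delta p_s*\sigma\|_1\|\Delta p_s*\sigma'\|_1\qquad(s\le s_0).
\]
For $0<\varepsilon<s_0$, Taylor's formula, the Cauchy--Schwarz inequality and \eqref{square} give
\[
\psi(\varepsilon)=\psi(s_0)-(s_0-\varepsilon)\psi'(s_0)+\int_\varepsilon^{s_0}(s-\varepsilon)\psi''(s)\dd s\le C\eta\Big(r_0^{-2}+\sqrt{I(\sigma)I(\sigma')}\Big).
\]
The integrals of $\nu*\sigma$ over unit balls are uniformly bounded, so $p_{3\varepsilon}*\nu*\sigma\to\nu*\sigma$ a.e.\ as $\varepsilon\to0$. Fatou's lemma concludes the proof.
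\end{proof}

\end{document}
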